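# Almost All Information Is Integrated: Causal Information Integration in Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal Information Integration $\Phi_{CII}$ measures the information flow in a network that isolated nodes cannot reproduce, even under a hidden common influence. It is defined by an optimization over a latent variable, and its proposers evaluated it numerically for up to five nodes. We determine its value in large networks. For every system of $n$ nodes over a fixed alphabet, and almost every assignment of its outputs to the nodes, $\Phi_{CII}$ equals the mutual information between consecutive states up to $O(n/\log n)$. This error term is optimal. For weakly coupled Ising networks, dense or sparse, we prove equality up to $o(n)$ in the stationary state, which itself depends on the assignment. By contrast, the measure $\Phi_{CIS}$ defined by conditional independence never exceeds one bit for binary nodes. We also identify the part of the true integrated information that the latent variable explains away.

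*keywords:* Complexity; Integrated Information; Causality; Latent Variables; Random Networks

## 1 Introduction

Integrated Information Theory asks how much of the dynamics of a network is due to interaction between its parts [1]. In the information geometric approach, which goes back to Ay [2], the answer is the KL-divergence from the system to a model of split systems. Oizumi et al. [3] require that the split model satisfy a Markov condition and that the measure lie between zero and the mutual information $\Phi_I$. Their measure $\Phi_{CIS}$ imposes the Markov condition and nothing else.

Langer and Ay [4] proposed a second measure with both properties. Their Causal Information Integration $\Phi_{CII}$ compares the system with isolated nodes driven by a common latent variable. They showed that it is a lower bound for the ground truth $\Phi_T$, the value obtained when the exterior influence is observed. They also conjectured that their split model is strictly smaller than that of $\Phi_{CIS}$.

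The conjecture has a short answer. Their split model is Bell's model of local hidden variables, and for two nodes the Markov condition is the no-signalling condition. Strict inclusion is therefore Bell's theorem [5,6], and $\Phi_{CII}$ is the statistical strength of Reference [7]. This does not tell us how the measures behave on neural networks. What is the value of $\Phi_{CII}$ in a large network? How much of the ground truth does the latent variable absorb? Does the choice between the two measures matter at leading order?

The purpose of this paper is to answer these questions for typical networks. Theorem 2.1 shows that $\Phi_{CII}=\Phi_I-O(n/\log n)$ for every system and almost every wiring, and Theorem 2.2 shows that the estimate is sharp. Theorem 2.4 treats the stationary Ising networks of Reference [4] at weak coupling, and Theorem 2.3 gives a weaker stationary bound for arbitrary mechanisms.

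Earlier large-network calculations concern other measures in mean-field Ising models [8,9]. Closer to our argument are the game "guess your neighbour's input" [10], which corresponds to a cyclic shift of the nodes, and index coding [11]. Golovnev et al. [12] proved that *linear* index codes on sparse random digraphs need $\Omega(n)$ symbols. Here the system is arbitrary, the split mechanisms may be nonlinear, and the leading term is exact.

### 1.1 Integrated Information Measures

Each of the $n\ge2$ nodes takes values in a set $\mathcal A$ with $q\ge2$ elements. A *system* is a joint distribution $P$ of two consecutive states $X,Y\in\mathcal A^n$. Zero probabilities are allowed. Logarithms are natural, $|\cdot|$ is the Euclidean norm of a vector, and $\|\cdot\|$ is the operator norm.

**Definition 1.** For a set of systems $\mathcal M$, let $\Phi_{\mathcal M}(P)=\inf_{Q\in\mathcal M}D(P\parallel Q)$. We use four split models.

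- $\mathcal M_I$ is defined by $Q(y|x)=Q(y)$. It gives $\Phi_I=I(X;Y)$.
- $\mathcal M_{SI}$ is defined by $Q(y|x)=\prod_iQ(y_i|x_i)$. It gives $\Phi_{SI}=\sum_iH(Y_i|X_i)-H(Y|X)$.
- $\mathcal M_{CIS}$ is defined by $Q(y_i|x)=Q(y_i|x_i)$ for all $i$.
- $\mathcal M_{CII}$ is the closure of the set of systems with $Q(y|x)=\sum_wQ(w)\prod_iQ(y_i|x_i,w)$, where $W$ has any finite number of states.

Call $f:\mathcal A^n\to\mathcal A^n$ a *split map* if $f(x)=(f_1(x_1),\dots,f_n(x_n))$. There are $q^{qn}$ split maps. Every stochastic matrix is a mixture of deterministic ones, so $\mathcal M_{CII}$ consists exactly of the systems with

$$Q(y|x)=\sum_f\pi(f)\,\mathbf 1[y=f(x)] \tag{1}$$

for some distribution $\pi$ on split maps. In particular $\mathcal M_I\subseteq\mathcal M_{CII}\subseteq\mathcal M_{CIS}$, and

$$0\le\Phi_{CIS}\le\Phi_{CII}\le\Phi_I .$$

## 2 Causal Information Integration in Large Networks

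### 2.1 Random Wiring

A network consists of mechanisms that produce outputs $U_1,\dots,U_n$ from the state $X$, together with a choice of the node that stores each output.

**Definition 2 (Wiring).** A permutation $\sigma$ of $\{1,\dots,n\}$ acts on vectors by $(\sigma u)_i=u_{\sigma(i)}$. If $(X,U)$ has distribution $P$, then $P_\sigma$ denotes the distribution of $(X,\sigma U)$. A random wiring is a uniformly distributed $\sigma$.

The mutual information does not depend on the wiring. Random networks whose nodes draw their mechanisms independently from one distribution are invariant under rewiring. Statements about almost every wiring therefore apply to them.

**Theorem 2.1.** *Let $C_q=2^{q+1}q^q$. For every system $P$ and every $s\ge0$,*

$$\Pr_\sigma\big[\Phi_{CII}(P_\sigma)\le\Phi_I(P)-s\log q\big]\le C_q^{\,n}\,n^{-s}.$$

*In particular, all but a fraction $e^{-n}$ of the wirings satisfy*

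$$\Phi_I(P)-\log q\,\log(eC_q)\,\frac n{\log n}\ \le\ \Phi_{CII}(P_\sigma)\ \le\ \Phi_I(P).$$

It would not suffice to show that $X_i$ and $Y_i$ are nearly independent. If two uniform binary nodes swap their states, then $Y_i$ is independent of $X_i$. Yet the split system $Y_i=X_i+W \bmod 2$ explains one of the two bits of mutual information. We have to exclude every such use of the latent variable.

The first step turns this into a count of fixed points. For a Markov kernel $r(x|y)$ that runs backwards in time, put

$$\Delta(P,r)=\mathbb E_P\log\frac{P(X|Y)}{r(X|Y)},\qquad N(r,f)=\sum_{x,y}r(x|y)\,\mathbf 1[f(x)=y].$$

Thus $N(r,f)$ is the expected number of states that return to themselves when we go back with $r$ and forward with $f$. The next lemma is a form of the usual dual bound for KL-projections to a convex set, compare Reference [7].

**Lemma 1.** *For every system $P$ and every kernel $r$,*

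$$\Phi_I(P)-\Phi_{CII}(P)\le\Delta(P,r)+\log\max_{f\text{ split}}N(r,f).$$

*Proof.* Assume that $\Delta(P,r)$ is finite, and let $Q$ be of the form (1) with $D(P\parallel Q)$ finite. Dropping the divergence between the marginals of $X$ gives

$$\Phi_I-D(P\parallel Q)\le\mathbb E_P\log\frac{Q(Y|X)}{P(Y)}=\Delta(P,r)+\mathbb E_P\log\frac{Q(Y|X)\,r(X|Y)}{P(X,Y)}.$$

By Jensen's inequality, the last term is at most $\log\sum_{x,y}Q(y|x)r(x|y)=\log\sum_f\pi(f)N(r,f)$. ∎

There are exponentially many split maps, so we need high moments of $N$. For a finite set $\mathcal C$, let $\Pi_\sigma$ be the matrix indexed by $\mathcal C^n$ with entries $\Pi_\sigma(v,w)=\mathbf 1[w=\sigma v]$.

**Lemma 2.** *Let $A$ be a matrix indexed by $\mathcal C^n$. Suppose that all products $A\Pi_{\sigma_1}\cdots A\Pi_{\sigma_L}$, $L\ge1$, have entries in $[0,1]$. Then for every integer $k\ge1$,*

$$\mathbb E_\sigma\big[(\operatorname{tr}A\Pi_\sigma)^k\big]\le\binom{n+|\mathcal C|^k-1}{n}.$$

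*Proof.* The left side is the trace of $S=A^{\otimes k}\,\mathbb E_\sigma[\Pi_\sigma^{\otimes k}]$. The second factor averages over the orbits of the symmetric group on $(\mathcal C^k)^n$. Its rank is the number of orbits, which is the binomial coefficient above. For independent random wirings,

$$S^L=\mathbb E\big[(A\Pi_{\sigma_1}\cdots A\Pi_{\sigma_L})^{\otimes k}\big].$$

The powers of $S$ are therefore bounded, and its eigenvalues have modulus at most one. Hence $\operatorname{tr}S\le\operatorname{rank}S$. ∎

*Proof of Theorem 2.1.* For a kernel $r$ that does not depend on $\sigma$, let $r_\sigma(x|y)=r(x|\sigma^{-1}y)$. Fix a split map $f$ and put

$$A(w,u)=\sum_xr(x|u)\,\mathbf 1[f(x)=w].$$

Then $N(r_\sigma,f)=\sum_uA(\sigma u,u)=\operatorname{tr}A\Pi_\sigma$. The matrices $A$ and $\Pi_\sigma$ are column-stochastic, so Lemma 2 applies.

Choose $k$ with $n\le q^k<qn$. The binomial coefficient is then at most $2^{(q+1)n}$. Markov's inequality and a union bound over split maps give

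$$\Pr_\sigma\Big[\max_fN(r_\sigma,f)\ge q^s\Big]\le q^{qn}\,2^{(q+1)n}\,q^{-sk}\le C_q^{\,n}n^{-s}. \tag{2}$$

Now take $r(x|u)=P(x|u)$, defined arbitrarily if $P(u)=0$. Then $\Delta(P_\sigma,r_\sigma)=0$, and Lemma 1 proves the first claim. The second is the case $s=n\log(eC_q)/\log n$. ∎

Neither the factor $n^{-s}$ nor the order $n/\log n$ can be improved.

**Theorem 2.2.** *Let $X$ be uniformly distributed.*

1. *If $U=X$ and $0\le s\le n$ is an integer, then $\Phi_I-\Phi_{CII}\ge s\log q$ for at least a fraction $n^{-s}$ of the wirings.*
2. *Divide $n$ binary nodes into blocks of four, and let $U_i$ be the parity of the other three nodes in the block of $i$. There is a constant $c>0$ such that, for large $n$, all but a fraction $e^{-cn}$ of the wirings satisfy $\Phi_I-\Phi_{CII}\ge cn/\log n$.*

Both systems are stationary under every wiring. This proof and the others omitted from the main text are in Appendix B.

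#### 2.1.1 Ground Truth

If there is no exterior influence, the ground truth is $\Phi_T=\Phi_{SI}$. Reference [4] points out that the latent variable may then take over some of the causal cross-influences. We can now say how much. For independent inputs, it takes over the multi-information of the outputs.

**Corollary 1.** *If the $X_i$ are independent, then the systems $P_\sigma$ satisfy*

$$\mathbb E_\sigma\Big|\Phi_{SI}-\Phi_{CII}-\Big(\sum_iH(Y_i)-H(Y)\Big)\Big|=O_q\Big(\frac n{\log n}\Big).$$

*Proof.* We have

$$\Phi_{SI}-\Phi_I=\sum_iH(Y_i)-H(Y)-\sum_iI(X_i;Y_i).$$

Independence gives $\sum_iI(X_i;U_j)\le I(X;U_j)\le\log q$ for each $j$. Hence $\mathbb E_\sigma\sum_iI(X_i;Y_i)\le\log q$. By Theorem 2.1, $\mathbb E_\sigma[\Phi_I-\Phi_{CII}]=O_q(n/\log n)$. ∎

#### 2.1.2 Relationship to $\Phi_{CIS}$

The measure $\Phi_{CIS}$ lies at the other end of the interval $[0,\Phi_I]$.

**Proposition 1.** *Every system satisfies $\Phi_{CIS}\le\log q$.*

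*Proof.* Identify $\mathcal A$ with $\mathbb Z_q$ and let $Q(x,y)=\frac1q\sum_{a}P\big(x,y+(a,\dots,a)\big)$. Under $Q$ each $Y_i$ is uniform given $X$, so $Q\in\mathcal M_{CIS}$. Since $Q\ge P/q$, we have $D(P\parallel Q)\le\log q$. ∎

So whenever the mutual information grows linearly in $n$, almost every wiring has

$$\Phi_{CIS}/\Phi_I\to0\qquad\text{and}\qquad\Phi_{CII}/\Phi_I\to1 .$$

### 2.2 Stationary Networks

In Theorem 2.1 the distribution of $X$ is fixed before the wiring is drawn. This includes the uniform distribution used in Reference [1]. The stationary distribution of a recurrent network changes with the wiring, and it requires further arguments.

#### 2.2.1 Arbitrary Mechanisms

We first make Theorem 2.1 uniform over product inputs and then pass to their mixtures.

**Theorem 2.3.** *Let $K$ be a Markov kernel on $\mathcal A^n$, with $n\ge3$. All but a fraction $e^{-n}$ of the wirings have the following property. Let $(\Xi,X)$ have any finite distribution, possibly depending on $\sigma$, under which the $X_i$ are independent given $\Xi$. Draw $U$ from $K(\cdot|X)$ and put $Y=\sigma U$. Then*

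$$\Phi_{CII}\ \ge\ \Phi_I-I(\Xi;Y)-O_q\Big(\frac{n\log\log n}{\log n}\Big).$$

If the nodes update independently given the current state, we can take $\Xi$ to be the state preceding $X$. At any coupling strength, the loss $\Phi_I-\Phi_{CII}$ is then at most the information that survives two time steps, plus $o(n)$. An exterior influence that is independent across time is covered by including its previous value in $\Xi$.

#### 2.2.2 Ising Model

Let $\mathcal A=\{-1,1\}$. For weights $V=(v_{ij})$ and inverse temperature $\beta$, put $M=\beta V^\top$. The Ising network of Reference [4] has the kernel

$$K_M(y|x)=\exp\big(y^\top Mx-\Lambda(x)\big),\qquad\Lambda(x)=\sum_j\log\big(2\cosh (Mx)_j\big).$$

It has a unique stationary distribution $\mu_M$, and we write $P^M(x,y)=\mu_M(x)K_M(y|x)$. Rewiring a coupling matrix $J$ permutes its rows, so that $M=\sigma J$. This leaves $\Lambda$ unchanged.

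**Theorem 2.4.** *There is an absolute constant $\gamma>0$ with the following property. Let $\varepsilon>0$ and $n\ge n_0(\varepsilon)$, and let $J$ be any real $n\times n$ matrix with $\|J\|\le\gamma$. Then all but a fraction $e^{-n}$ of the wirings satisfy*

$$\Phi_I(P^{\sigma J})-\varepsilon n\ \le\ \Phi_{CII}(P^{\sigma J})\ \le\ \Phi_I(P^{\sigma J}).$$

The backward kernel now depends on $\sigma$ through the whole past. We will approximate it by a computation that uses $\sigma$ only to pass vectors between adjacent points in time.

**Definition 3 (Graded program).** A graded program with finite alphabet $\mathcal B$ is a finite list of registers, each with a fixed range and an integer *level*. The first register is the input $y\in\mathcal A^n$, of level $0$. Every later register is defined by one of the following rules.

- **(a)** It is a fixed function, not depending on $\sigma$, of earlier registers of its own level.
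- **(b)** It equals $\sigma v$, where $v$ is an earlier register with range $\mathcal B^n$ whose level is one lower.
- **(c)** It equals $\sigma^{-1}w$, where $w$ is an earlier register with range $\mathcal B^n$ whose level is one higher.

The last register is the output $\Psi_\sigma(y)\in\mathcal A^n$, and it has level $-1$.

**Lemma 3.** *If a graded program has $p$ rules of types (b) and (c), then for every map $f:\mathcal A^n\to\mathcal A^n$ and every integer $k\ge1$,*

$$\mathbb E_\sigma\Big[\#\{y:f(\Psi_\sigma(y))=y\}^k\Big]\le\binom{n+|\mathcal B|^{pk}-1}{n}.$$

The proof opens the feedback loop by chaining copies of the program. Similar comparisons with a covering system occur in the entropy theory of free group actions [13].

*Proof.* Drop the rules (b) and (c), allowing their results to be arbitrary elements of $\mathcal B^n$. Add the rule that the input equals $f$ applied to the output. Call an assignment of values to all registers a *record* if it obeys these modified rules.

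Each dropped rule connects a lower and an upper register. Stack the $p$ lower registers into $v\in(\mathcal B^p)^n$ and the corresponding upper registers into $w\in(\mathcal B^p)^n$. The pair $(w,v)$ determines the record. Indeed, it determines all registers of nonzero level, hence the output, hence the input and the remaining registers of level $0$.

Let $A(w,v)$ be one if such a record exists and zero otherwise. Together the dropped rules say that $w=\sigma v$. The number of fixed points is therefore $\sum_vA(\sigma v,v)=\operatorname{tr}A\Pi_\sigma$.

An entry of $A\Pi_{\sigma_1}\cdots A\Pi_{\sigma_L}$ counts sequences of $L$ records with $w^{\ell+1}=\sigma_\ell v^\ell$ for $\ell<L$, where $w^1$ and $v^L$ are prescribed. Give a register of level $\lambda$ in record $\ell$ the *height* $\lambda-\ell$. Order all registers first by height and then by position in the program. There are four cases.

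- The result of a rule (a) is determined by earlier registers of the same height.
- The result of a rule (b) is prescribed if $\ell=1$. Otherwise it is determined by the argument of that rule in record $\ell-1$, which has the same height and an earlier position.
- The result of a rule (c) is prescribed if $\ell=L$. Otherwise it is determined in the same way by the argument in record $\ell+1$.
- The input is determined by the output of its own record, which has smaller height.

By induction there is at most one such sequence. Lemma 2 with $\mathcal C=\mathcal B^p$ completes the proof. ∎

**Lemma 4.** *There is an absolute constant $\gamma>0$ with the following property. For $\varepsilon>0$, $n\ge n_0(\varepsilon)$ and $\|J\|\le\gamma$, there is a random graded program, independent of $\sigma$, with $p=O_\varepsilon(1)$ and $|\mathcal B|=O_\varepsilon(\log n)$, such that $r_\sigma(x|y)=\Pr[\Psi_\sigma(y)=x]$ satisfies*

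$$\Delta(P^{\sigma J},r_\sigma)\le\varepsilon n\qquad\text{for every }\sigma .$$

*Proof of Theorem 2.4.* Take $r_\sigma$ from Lemma 4 and let $k=\lceil4/\varepsilon\rceil$. For large $n$ we have $|\mathcal B|^{pk}\le n$. The number $N(r_\sigma,f)$ is the average, over the random program, of the number of fixed points of $f\circ\Psi_\sigma$. Jensen's inequality and Lemma 3 give $\mathbb E_\sigma[N(r_\sigma,f)^k]\le4^n$. There are $4^n$ split maps, so

$$\Pr_\sigma\Big[\max_fN(r_\sigma,f)\ge e^{\varepsilon n}\Big]\le16^ne^{-4n}\le e^{-n}.$$

For the remaining wirings, Lemma 1 gives $\Phi_I-\Phi_{CII}\le2\varepsilon n$. Replace $\varepsilon$ by $\varepsilon/2$. ∎

#### 2.2.3 Results for Random Weights

Let $G,G'$ be independent standard Gaussian variables, and let $H_2(t)$ be the entropy of a $\pm1$ variable with mean $t$. Define

$$a(\rho)=\mathbb E_G\,H_2\Big(\mathbb E_{G'}\tanh\big(\beta\sqrt\rho\,G+\beta\sqrt{1-\rho}\,G'\big)\Big),\qquad\psi(\tau)=\mathbb E\log\cosh(\tau+\sqrt\tau\,G)-\frac\tau2,$$

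$$\eta(\beta)=\inf_{0\le\rho\le1}\ \sup_{\tau\ge0}\Big[a(\rho)+\frac{\rho\tau}2-\psi(\tau)\Big].$$

**Corollary 2.** *Let the weights $v_{ij}$ be independent centered Gaussians of variance $1/n$, and let $n\to\infty$.*

1. *There is $\beta_0>0$ such that, for $0<\beta\le\beta_0$, the stationary network has $\Phi_I\ge\beta^2n/4$ with probability tending to one, and $\Phi_{CII}/\Phi_I\to1$ in probability.*
2. *If instead $X$ is uniform, then for every $\beta>0$,*

$$\frac{\mathbb E\,\Phi_{CII}}n\to\eta(\beta)-a(1),\qquad\frac{\mathbb E\,\Phi_T}n\to\log2-a(1),\qquad\frac{\Phi_{CIS}}n\to0 ,$$

*and $a(1)<\eta(\beta)<\log2$.*

With uniform input, $\Phi_{CII}$ thus recovers an explicit fraction of the ground truth, strictly between zero and one at every temperature.

## 3 Discussion

The postulates of Reference [3] allow any value between zero and the mutual information. We have shown that the two measures designed to meet them typically take the two extreme values, to leading order. For the partition into single nodes, $\Phi_{CIS}$ cannot grow with the network. The measure $\Phi_{CII}$ counts almost all of the information flow as integrated.

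For typical wirings, the optimization over the latent variable is therefore unnecessary at leading order. The product $P(x)P(y)$ is already an almost optimal split system. In the setting of Theorem 2.1, a loss $\Phi_I-\Phi_{CII}$ of order $n$ occurs for only a fraction $e^{-\Omega(n\log n)}$ of the wirings. Such a loss is evidence of special structure, such as strong self-connections or reciprocal pairs of nodes.

The results have three limitations. They are asymptotic and say little about networks of a few nodes. They concern a fixed alphabet, so they do not cover partitions into a few large parts. Finally, for stationary distributions that depend on the wiring, we prove $\Phi_{CII}=\Phi_I-o(n)$ only for weakly coupled Ising networks. At strong coupling we have only Theorem 2.3, and we do not know whether its term $I(\Xi;Y)$ can be removed. Weak coupling is used solely to construct the program in Lemma 4.

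## Appendix A: Results from the Literature

For $H:\{-1,1\}^n\to\mathbb R$, let $\nabla^2H$ denote the Hessian of its multilinear extension.

**Theorem A.1 (Theorem 2(1) in Reference [14]).** *There are absolute constants $c_1,c_2>0$ such that the following holds. If $b=\max_{x\in\{-1,1\}^n}\|\nabla^2H(x)\|\le c_1$, then the Glauber dynamics of $\nu\propto e^H$ has spectral gap at least $1/((1+c_2b)n)$.*

The Dirichlet form of the linear function $x\mapsto u^\top x$ is at most $|u|^2/n$. The covariance matrix of $\nu$ therefore has norm at most $1+c_2b$.

**Theorem A.2 (Theorem 1 in Reference [15], for a uniform binary prior, a square matrix and the logistic channel).** *In the setting of Corollary 2(2), let $H_V(Y)$ be the entropy of $Y$ for fixed weights $V$. Then $\frac1n\mathbb E_VH_V(Y)\to\eta(\beta)$.*

We also use the convexity of $\psi$, proved in the same reference.

## Appendix B: Proofs

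### Proof of Theorem 2.2

For the first claim, $\sigma$ fixes $1,\dots,s$ with probability at least $n^{-s}$. In that case, let $Q$ copy these $s$ nodes and draw the others uniformly. Its divergence is $(n-s)\log q$, while $\Phi_I=n\log q$.

For the second claim we work over $\mathbb F_2$. The parity map is its own inverse, so $\Phi_I=n\log2$. Draw an arc $j\to i$ if $i$ and $\sigma(j)$ are distinct members of one block. All in-degrees and out-degrees equal three, and

$$X_i=\sum_{j\to i}Y_j .$$

*Step 1: each cycle saves one bit, as in index coding [11].* Suppose a set of nodes $S$ induces a disjoint union of $t$ directed cycles, where a loop counts as a cycle. Put $W_i=Y_i+X_i$ for $i\in S$ and $W_i=Y_i$ otherwise. The linear map $Y\mapsto W$ annihilates the indicator vector of each cycle, so $H(W)\le(n-t)\log2$.

Consider the split system that draws an independent copy $W'$ of $W$ and outputs $W'_i+X_i\mathbf 1[i\in S]$ at node $i$. Its divergence from $P_\sigma$ is $H(W)$. Hence $\Phi_I-\Phi_{CII}\ge t\log2$.

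*Step 2: expansion.* We claim that for a small constant $\alpha>0$, except with exponentially small probability, more than $\alpha n$ arcs leave every set $S$ with $n/5\le|S|\le4n/5$.

Suppose $S$ violates this. In all but $\alpha n$ blocks $E$, no arc from $S$ ends in $E\setminus S$. In such a block,

$$|S\cap E|\ge|\sigma(S)\cap E|,$$

with equality only if both sets are empty or both equal $E$. The differences between the two sides sum to zero over all blocks, so at most $4\alpha n$ of these blocks have strict inequality.

Let $S'$ be the union of the blocks contained in $S\cap\sigma(S)$. It follows that $|S\setminus S'|\le20\alpha n$ and $|\sigma(S')\setminus S'|\le20\alpha n$. For a fixed union $S'$ of $u$ blocks, the second inequality has probability at most

$$\Big(\sum_{j\le20\alpha n}\binom nj\Big)^2\Big/\binom n{4u}.$$

There are $\binom{n/4}u\le\binom n{4u}^{1/4}$ such unions. For small $\alpha$ we have $n/6\le4u\le4n/5$, and the union bound is exponentially small.

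*Step 3: short cycles.* Assume the expansion property and put $\ell=\lceil\log n/\log(1+\alpha/6)\rceil$. We claim that after deleting any set of at most $\alpha n/6$ nodes, a cycle of length at most $2\ell$ remains. We use ball growing [16].

Suppose no such cycle remains. In the remaining graph, the out-ball and in-ball of radius $\ell$ around a node meet only in that node. One of them therefore has at most $(n+1)/2$ nodes. In that direction, there is a radius below $\ell$ at which the next sphere has at most $\alpha/6$ times as many nodes as the ball. Remove this ball and repeat until no node is left.

List the out-balls in the order of their removal, followed by the in-balls in reverse order. At most $3(\alpha/6)n$ arcs lead from an earlier to a later ball in this list. The union of some initial segment of the list has between $n/5$ and $4n/5$ nodes. Counting also the arcs to deleted nodes, at most $\alpha n/2+\alpha n/2$ arcs leave it. This contradicts Step 2.

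*Step 4: packing.* Choose a shortest cycle, which is necessarily induced, and delete it together with all its neighbours. This deletes at most $14\ell$ nodes. By Step 3 we can repeat this at least $\alpha n/(84\ell)$ times. No arcs join the chosen cycles, so Step 1 applies. ∎

### Proof of Theorem 2.3

First let $X$ have a product distribution $\nu$. Put $L=\lceil\log n\rceil$ and define a product distribution $\tilde\nu$ by $\tilde\nu_i(a)\propto\lceil L\nu_i(a)\rceil$. Then $\nu_i\le(1+q/L)\tilde\nu_i$, and at most $(L+1)^{qn}$ distributions $\tilde\nu$ arise.

Let $r$ be the backward kernel of $K$ for the input $\tilde\nu$, and let $r_\sigma(x|y)=r(x|\sigma^{-1}y)$. By the chain rule, the rewired system with input $\nu$ has $\Delta\le D(\nu\parallel\tilde\nu)\le qn/L$. Apply (2) to every $\tilde\nu$, with

$$s=\frac{n\log\big(eC_q(L+1)^q\big)}{\log n}.$$

By Lemma 1, outside a fraction $e^{-n}$ of the wirings, $\Phi_I-\Phi_{CII}\le qn/L+s\log q$ holds simultaneously for all product inputs.

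Now let $P$ be the distribution of $(X,Y)$ in the theorem. For $Q\in\mathcal M_{CII}$,

$$D(P\parallel Q)\ge\mathbb E_\Xi\sum_xP(x|\Xi)\,D\big(P(\cdot|x)\parallel Q(\cdot|x)\big)\ge\mathbb E_\Xi\,\Phi_{CII}\big(P(\cdot,\cdot|\Xi)\big).$$

The right side is at least $I(X;Y|\Xi)-qn/L-s\log q$. Since $\Xi\to X\to Y$ is a Markov chain, $I(X;Y|\Xi)=\Phi_I-I(\Xi;Y)$. ∎

### Proof of Lemma 4

We decouple the time steps by auxiliary Gaussian variables, a device used for spin systems in Reference [17]. We then sample these variables by a discretized Langevin diffusion, which we analyze by the standard synchronous coupling. Throughout, $C$ denotes absolute constants.

*Step 1: a covariance bound.* For $h\in\mathbb R^n$ let

$$\nu_h(x)\propto\exp\Big(h^\top x-\Lambda(x)-\frac{|Jx|^2}{2\gamma}\Big),\qquad m(h)=\sum_x\nu_h(x)\,x .$$

Neither depends on $\sigma$. We bound the Hessian in Theorem A.1. The linear term contributes nothing. The quadratic term contributes the off-diagonal part of $-J^\top J/\gamma$, whose norm is at most $2\gamma$. For $i\ne j$,

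$$(\nabla^2\Lambda(x))_{ij}=\mathbb E\sum_kJ_{ki}J_{kj}\operatorname{sech}^2\big((Jx)_k-tJ_{ki}x_i-t'J_{kj}x_j\big),$$

where $t,t'$ are independent and uniform on $[0,2]$.

Since $\operatorname{sech}$ is a characteristic function, $\operatorname{sech}^2(z)=\mathbb Ee^{\mathrm i\omega z}$ for a real random variable $\omega$ with $\mathbb E\omega^2=2$. Put $J^\theta_{ki}=J_{ki}e^{-\mathrm i\theta J_{ki}x_i}$. Then $\nabla^2\Lambda(x)$ is the off-diagonal part of

$$\mathbb E\Big[(J^{\omega t})^\top\operatorname{diag}\big(e^{\mathrm i\omega(Jx)_k}\big)\,J^{\omega t'}\Big].$$

We have $|J^\theta_{ki}-J_{ki}|\le|\theta|J_{ki}^2$, and the matrix $(J_{ki}^2)$ has row and column sums at most $\gamma^2$. Hence $\|J^\theta\|\le\gamma+|\theta|\gamma^2$ and

$$\|\nabla^2\Lambda(x)\|\le2\,\mathbb E(\gamma+2|\omega|\gamma^2)^2 .$$

Fix $\gamma\le1/18$ so small that Theorem A.1 gives $\|\operatorname{Cov}\nu_h\|\le2$ for all $h$. The covariance is the Hessian in $h$ of the log-partition function, so

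$$|m(h)-m(h')|\le2|h-h'|,\qquad D(\nu_h\parallel\nu_{h'})\le|h-h'|^2. \tag{3}$$

*Step 2: decoupling the past.* Let $M=\sigma J$ and $O=M/\gamma$, so that $\|O\|\le1$. Fix a depth $d\ge1$. Let $x_0=Y,\ x_1=X,\ x_2,\dots,x_{d+1}$ be the stationary chain read backwards. Its distribution is

$$\mu_M(x_{d+1})\prod_{s=0}^d\exp\big(x_s^\top Mx_{s+1}-\Lambda(x_{s+1})\big).$$

With independent standard Gaussian vectors $G_s$, put

$$g_s=\sqrt\gamma\,(x_s+Ox_{s+1})+G_s,\qquad0\le s\le d .$$

In the joint density, the Gaussian cross term $-\gamma x_s^\top Ox_{s+1}$ cancels $x_s^\top Mx_{s+1}$. Given $g$, $x_0$ and $x_{d+1}$, the states $x_1,\dots,x_d$ are therefore independent, with

$$x_s\sim\nu_{h_s(g)},\qquad h_s(g)=\sqrt\gamma\,(g_s+O^\top g_{s-1}). \tag{4}$$

The logarithm of the density of $g$ given $(x_0,x_{d+1})$ has gradient $F(g)-g$, where

$$F_s(g)=\sqrt\gamma\,(m_s+Om_{s+1}).$$

Here $m_0=x_0$, $m_{d+1}=x_{d+1}$, and $m_s=m(h_s(g))$ for $1\le s\le d$. With an independent Brownian motion $B$, consider

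$$\mathrm dg(t)=\big(F(g(t))-g(t)\big)\,\mathrm dt+\sqrt2\,\mathrm dB(t),\qquad g(0)=g .$$

This Langevin diffusion has Lipschitz drift and preserves the conditional density. Hence $(Y,g(t))$ has the same distribution for all $t$.

For a random array $u=(u_0,\dots,u_d)$, define

$$\|u\|_*=\max_s\,2^{-s}\big(\mathbb E|u_s|^2/n\big)^{1/2}.$$

By (3) and (4), replacing $u$ by $u'$ changes $m_s$ by at most $3\sqrt{\gamma n}\,2^s\|u-u'\|_*$ in $L^2$. It follows that

$$\|F(u)-F(u')\|_*\le9\gamma\|u-u'\|_*\le\tfrac12\|u-u'\|_* . \tag{5}$$

Also $\|F(u)\|_*\le1$ and $\|g(t)\|_*\le2$.

*Step 3: the program.* Fix a step size $0<\delta<1$ and a number of steps $R$. Let $\mathcal B$ consist of zero and those numbers $\pm\delta(1+\delta)^j$, $j\ge0$, that lie in $[-n,n]$. Then $|\mathcal B|=O_\delta(\log n)$. Rounding a number $z\in[-n,n]$ towards zero into $\mathcal B$ changes it by at most $\delta+\delta|z|$.

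Define $\tilde F$ and $\tilde h_s$ like $F$ and $h_s$, with two changes. We set $m_{d+1}=0$. In the products

$$Om_{s+1}=\sigma(Jm_{s+1}/\gamma),\qquad O^\top g_{s-1}=J^\top(\sigma^{-1}g_{s-1})/\gamma,$$

we round each vector towards zero into $\mathcal B^n$ just before applying $\sigma$ or $\sigma^{-1}$. Starting from $\tilde g^0=0$, the program computes

$$\tilde g^{i+1}=(1-\delta)\tilde g^i+\delta\tilde F(\tilde g^i)+\sqrt2\,\big(B((i+1)\delta)-B(i\delta)\big),\qquad0\le i<R .$$

It outputs a sample from $\nu_{\tilde h_1(\tilde g^R)}$, using one further uniform random number.

Fix this number and the Brownian increments, and give every quantity with subscript $s$ the level $-s$. The result is a graded program with input $m_0=y$ and $p\le2dR+1$.

*Step 4: the error.* We always have $|\tilde F_s|\le\sqrt n$. So $\tilde g^i_s$ is the sum of a vector of length at most $\sqrt n$ and a centered Gaussian vector whose entries have variance at most two. Its entries outside $[-n,n]$ contribute $o(1)$ in $L^2$. The other rounded vectors have length at most $\sqrt n$.

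For large $n$, every rounding error is therefore at most $C\delta\sqrt n$ in $L^2$. Omitting $x_{d+1}$ affects only the component $s=d$. With (3) we obtain

$$\|\tilde F(\tilde g^i)-F(\tilde g^i)\|_*\le C(\delta+2^{-d}).$$

For $i\delta\le t\le(i+1)\delta$ we also have $\|g(t)-g(i\delta)\|_*\le C\sqrt\delta$. Let $e_i=\|g(i\delta)-\tilde g^i\|_*$. The Brownian increments cancel in this difference, and (5) gives

$$e_{i+1}\le(1-\delta/2)\,e_i+C\delta\big(\sqrt\delta+2^{-d}\big),\qquad e_0\le2 .$$

Hence $e_R\le C\big(\exp(-\delta R/2)+\sqrt\delta+2^{-d}\big)$.

By (4), the true backward kernel is $\mathbb E[\nu_{h_1(g(R\delta))}\mid Y]$. The kernel of the program is $\mathbb E[\nu_{\tilde h_1(\tilde g^R)}\mid Y]$. Joint convexity of the divergence and (3) yield

$$\Delta(P^{\sigma J},r_\sigma)\le\mathbb E\big|h_1(g(R\delta))-\tilde h_1(\tilde g^R)\big|^2\le C(e_R+\delta)^2\,n .$$

Choose $\delta$ small, $d$ large and then $R$ large, all depending only on $\varepsilon$. ∎

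### Proof of Corollary 2

The distribution of $M=\beta V^\top$ is invariant under permutations of its rows. With probability tending to one, $\|M\|\le3\beta$. The squared Frobenius norm satisfies $\|M\|_F^2/n\to\beta^2$ in probability.

*First claim.* Put $\kappa=\|M\|$. By Theorem 2.4 it suffices to show that

$$\Phi_I(P^M)\ge\tfrac12\|M\|_F^2-C\kappa^4n . \tag{6}$$

Let $X'$ be the state preceding $X$, so that $\Phi_I\ge I(X;Y|X')$. Condition on the value of $X'$. The $X_i$ are then independent, with mean vector $\bar x=\tanh(MX')$, and $|\bar x|^2\le\min(1,\kappa^2)\,n$. Write $\xi=M(X-\bar x)$ and $z=M\bar x$.

Hoeffding's lemma gives $\mathbb E\exp\big(y^\top\xi-\frac12|M^\top y|^2\big)\le1$ for every fixed $y$. By the variational formula for the divergence, the conditional mutual information is at least

$$\mathbb E[Y^\top\xi]-\tfrac12\mathbb E|M^\top Y|^2 .$$

Conditioning on $X$ shows that $\mathbb E|M^\top Y|^2\le\|M\|_F^2+\kappa^4n$. Since $\xi$ is centered and $\tanh'(t)\ge1-t^2$,

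$$\mathbb E[Y_j\xi_j]=\mathbb E\big[\xi_j\big(\tanh(z_j+\xi_j)-\tanh z_j\big)\big]\ge\mathbb E\big[\xi_j^2(1-2z_j^2-2\xi_j^2)\big].$$

Here $\mathbb E\xi_j^2\le\kappa^2$, $\mathbb E\xi_j^4\le C\kappa^4$ and $|z|^2\le\kappa^2n$. Also $\sum_j\mathbb E\xi_j^2\ge\|M\|_F^2-\kappa^2|\bar x|^2$. Summing over $j$ proves (6).

*Second claim.* For uniform $X$, the conditional entropy $H(Y|X)$ has mean $n\,a(1)$ over the weights. Symmetry gives $H(Y_i)=\log2$. The three limits now follow from Theorem A.2, Theorem 2.1, Corollary 1 and Proposition 1.

For the strict inequalities, put $b(\rho)=\sup_{\tau\ge0}[\rho\tau/2-\psi(\tau)]$. The function $\psi$ is convex and equals $\tau^2/4+O(\tau^3)$ near zero. Hence $b$ is nondecreasing, positive for $\rho>0$, and $O(\rho^2)$ near zero.

The function $a$ is continuous, and concavity of entropy gives $a(\rho)\ge a(1)$. Near zero,

$$a(\rho)=\log2-\tfrac12\beta^2\big(\mathbb E\operatorname{sech}^2(\beta G)\big)^2\rho+o(\rho).$$

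Since $a(1)<\log2$, the infimum $\eta(\beta)$ of $a+b$ lies strictly between $a(1)$ and $\log2$. ∎
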